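\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\bfe}{\mathbf e}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Query Complexity of Mastermind with Noisy Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the codemaker in Mastermind hides a vector $y\in\{-k,\dots,k\}^n$ and reports the distance from each guess to $y$ only up to an adversarial factor $1\pm\eps$. Fern\'andez, Woodruff and Yasuda posed this game for $\ell_p$ distances and gave a lower bound, but no algorithm. We determine its query complexity, up to a constant in the exponent and a factor $\poly(n)\log 2k$. It is $\exp(\Theta(\eps^2n\log\min\{2k,1/\eps\}))$ for $1\le p<2$ and $\exp(\Theta(\eps^2n))$ for $2\le p<\infty$, and our algorithm runs in time polynomial in these bounds.

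Our main theorem goes beyond separable distances. If guesses may be arbitrary real vectors, then $\poly(n)\exp(O(\eps^2n\log(1/\eps)))\log 2k$ queries suffice for \emph{every monotone norm}. Thus $\ell_1$ is the hardest monotone norm, and noise $O(1/\sqrt n)$ can always be tolerated with polynomially many queries. Monotonicity cannot be dropped: over all norms the worst case is $\exp(\Theta(\eps n))$, and the tolerable noise falls to $\Theta(\log n/n)$.
\end{abstract}

\section{Introduction}

In \emph{Mastermind}, a codebreaker identifies a secret word from a codemaker's reports on how close each guess has come. The game has been a test case for query complexity since the work of Knuth \cite{Knu77} and Chv\'atal \cite{Chv83}, and its classical versions are now understood up to constant factors \cite{Mar22}. When only black pegs are used, each report is a Hamming distance.

Fern\'andez, Woodruff and Yasuda \cite{FWY19} replaced the Hamming distance by $\ell_p$ and other separable distances on the grid $V_k=\{-k,\dots,k\}^n$. Their algorithms decode many coordinates at once from exact answers. They end with a noisy version, in which the codemaker may return any number within a factor $1\pm\eps$ of the distance. For this version they give only a lower bound.

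The noisy game is the subject of this paper. We ask how much noise a codebreaker can tolerate with polynomially many queries, what larger noise costs, and which properties of the distance decide this. We call queries \emph{confined} if they must lie in $V_k$, as in \cite{FWY19}, and \emph{free} if they may be any points of $\R^n$.

\subsection{Previous work}

With exact answers and finite $p$, $O(\min\{n,n\log k/\log n\})$ queries suffice, and this is optimal for integer $p$ \cite{FWY19}. The algorithm builds on \cite{Bsh09}, and \cite{JP19} gives the leading nonadaptive constant for fixed $k$ and integer $p$.

For the noisy game, Theorem 4.3 of \cite{FWY19} states a lower bound of $\exp(\eps^2\Theta(k^pn))$. This cannot hold for large $k$: distance zero is always reported as zero, so $(2k+1)^n$ queries suffice. The proof applies a Chernoff bound to summands as large as $(2k)^p$ without rescaling them. After rescaling it gives $\exp(\Omega(\eps^2n))$ for confined queries, and we regard that bound as theirs.

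On the Boolean cube, distance queries are subset sums. Dinur and Nissim \cite{DN03} used linear programming to reconstruct most bits from sums with additive error $o(\sqrt n)$, and such attacks were later tied to discrepancy \cite{MN12}. In the Boolean case, the exponent $\eps^2n$ is the one this literature predicts. Moran and Nesterova \cite{MN25} study noisy distance queries in general metric spaces and characterize the error achievable with unboundedly many queries. For multiplicative noise they describe a grid refinement, whose cost is exponential in the dimension. Filmus, Moran and Nesterova \cite{FMN26} treat linear queries with additive noise.

Our game is also a case of minimizing a convex function from erroneous values. For that problem, Belloni, Liang, Narayanan and Rakhlin \cite{BLNR15} tolerate relative error of order $1/n$, and lower bounds appear in \cite{SV15,LR16}. Those lower bounds hide the function itself. Here the function is a known norm and only its translation is hidden.

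\subsection{Our contributions}

In each row of the following table, we show that the query complexity lies between $e^{\Omega(L)}/\poly(n)$ and $\poly(n)e^{O(L)}\log2k$. The lower bounds hold for adaptive randomized algorithms. The fourth column gives the order of the largest $\eps$ for which $\poly(n)$ queries suffice when $k=n$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{lllll}
\hline
Distance & Queries & Exponent $L$ & Threshold & Theorems\\
\hline
$\ell_p$, $1\le p<2$ & either & $\eps^2n\log\min\{2k,1/\eps\}$ & $1/\sqrt n$ & \ref{thm:lp}, \ref{thm:lb-lp}\\
$\ell_p$, $2\le p<\infty$ & confined & $\eps^2n$ & $\sqrt{\log n/n}$ & \ref{thm:lp}, \ref{thm:lb-lp}\\
$\ell_p$, $2\le p<\infty$ & free & $\eps^pn$ & $(\log n/n)^{1/p}$ & \ref{thm:free}, \ref{thm:lb-lp}\\
hardest monotone norm, $k\ge1/\eps$ & free & $\eps^2n\log(1/\eps)$ & $1/\sqrt n$ & \ref{thm:mono}, \ref{thm:lb-lp}\\
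hardest norm & free & $\eps n$ & $\log n/n$ & \ref{thm:all}, \ref{thm:lb-all}\\
\hline
\end{tabular}
\end{center}

The first two rows settle the exponent for the noisy game of \cite{FWY19}, for every real $p\ge1$. The logarithm for $p<2$ arises because a secret can spread its mass evenly over many magnitudes, and different magnitudes contribute nearly independent fluctuations to a distance.

Our main result is Theorem~\ref{thm:mono}, which applies to every norm that is monotone in the absolute values of the coordinates. This class contains the Orlicz norms of convex $M$-estimators, top-$r$ norms, weighted and mixed norms, and all maxima and sums of these. For such norms an answer is not a sum over coordinates, so the subset-sum methods of \cite{DN03,FWY19} do not apply. The theorem improves the noise tolerance from the order $1/n$ given by convexity alone to the optimal order $1/\sqrt n$. The last row shows that general norms admit no such improvement, beyond a logarithm.

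The proof builds a query from about $1/\eps$ candidate secrets, called parents, by copying each coordinate from a randomly chosen parent. Such a query carries only about $\eps^2n\log(1/\eps)$ bits about any one parent. If no query were informative, each parent would therefore see it at the same distance as an unrelated candidate does. Monotonicity then forces the query to be short, while convexity forces it to be long.

Theorem~\ref{thm:mono} bounds the number of queries only, and it uses free queries. We do not know a version with polynomial running time. We also make no attempt to optimize constants or polynomial factors.

\section{Preliminaries}

\subsection{Notation}

Throughout, $k\ge1$ and $0<\eps\le\eps_0$ for a small constant $\eps_0$. The letters $c,C$ denote positive constants that may change from line to line. All constants, including $\eps_0$, may depend on $p$ in statements about $\ell_p$, and are absolute otherwise. Logarithms are natural unless marked, and $\bfe_i$ is the $i$th standard basis vector.

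\begin{dfn}[Noisy game]
A norm on $\R^n$ is known to both players. A number $q$ is a \emph{legal} answer to the query $x$ for the secret $y$ if $|q-\norm{x-y}|\le\eps\norm{x-y}$. The codebreaker must output $y\in V_k$ with probability at least $2/3$, whichever legal answers are given.
\end{dfn}

Increasing $\eps$ can only make the game harder.

\begin{dfn}[Monotone norm]
A norm is \emph{monotone} if $\norm x\le\norm{x'}$ whenever $|x_i|\le|x_i'|$ for all $i$.
\end{dfn}

\subsection{Flat measures}

\begin{dfn}[Flat measure]
A finitely supported probability measure $\mu$ on $\R^n$ is \emph{$\delta$-flat} if every point has mass at most $\delta$, and every allowed query $x$ has an answer $q(x)$ that is illegal for $y\sim\mu$ with probability at most $\delta$.
\end{dfn}

The next lemma is the usual pairing of an adversary argument with a halving algorithm; see for instance \cite{Heg95}.

\begin{lem}[Flatness governs the game]\label{lem:flat}
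If some measure on $V_k$ is $\delta$-flat, then at least $1/(3\delta)$ queries are necessary. If none is, then $\lceil\delta^{-1}n\log(2k+1)\rceil$ queries suffice deterministically.
\end{lem}
\begin{proof}
Draw $y$ from a flat measure and answer $q(x)$ whenever this is legal. Fix the coins of an algorithm with $s$ queries. Except with probability $s\delta$, it follows one fixed path and gives one fixed output. So $2/3\le(s+1)\delta$, and $s\ge1$ because $|V_k|\ge3$.

Conversely, let $Y$ be the set of secrets consistent with the answers so far, with $|Y|\ge2$. If $|Y|<1/\delta$, querying a point of $Y$ eliminates at least one point. Otherwise, since the uniform measure on $Y$ is not flat, some query eliminates a $\delta$ fraction of $Y$ whatever its answer. In both cases $|Y|$ shrinks by a factor $1-\delta$.
\end{proof}

To rule out flat measures, we first normalize them.

\begin{lem}[Normal form]\label{lem:normal}
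Suppose that a $\delta$-flat measure exists for free queries, with $\delta\le\eps/(20n)$. Then there is a finitely supported probability measure $\mu$ such that $f(x)=\E_{y\sim\mu}\norm{x-y}$ has the following properties.
\begin{enumerate}
\item[(a)] We have $\min f=f(0)=1$, and the support of $\mu$ has diameter at most $5$. In particular, $\norm y\le6$ on the support.
\item[(b)] Call $x$ \emph{atypical} for $y$ if $|\norm{x-y}-f(x)|>3\eps f(x)$. Every $x$ is atypical for $y\sim\mu$ with probability at most $2\delta$.
\item[(c)] If the norm is monotone and $\norm{\bfe_i}=1$ for all $i$, then $|y_i|\le300\eps$ on the support.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mu_0$ be flat. The answer $0$ is legal for only one secret, so $q(x)>0$ for all $x$. Translate and scale so that the minimum of $q$ over the support of $\mu_0$ is attained at the origin and equals $1$. Let $G$ be the set of secrets for which $q(0)$ is legal. On $G$ we have $\norm y\le1/(1-\eps)\le2$.

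In case (c), let $t_i\in[-2,2]$ be a median of $y_i$ under $\mu_0$, and put $x_i^\pm=(t_i\pm8)\bfe_i$. Remove from $G$ every secret for which one of the $2n$ answers $q(x_i^\pm)$ is illegal. In all cases $\mu_0(G)>1/2$.

For $y\in G$, the function $h(s)=\norm{s\bfe_i+y-y_i\bfe_i}$ in case (c) is even and convex, with $h(0)\le2$ and $h(s)\ge s$. Its slope on $[4,\infty)$ is therefore at least $1/2$. Hence
\[
D(y)=\norm{x_i^--y}-\norm{x_i^+-y}=h(8+y_i-t_i)-h(8-y_i+t_i)
\]
has the sign of $y_i-t_i$, and $|D(y)|\ge|y_i-t_i|$. Both distances are at most $14$, so legality implies that $D$ varies by at most $56\eps$ on $G$. As $t_i$ is a median, $D$ takes a nonnegative and a nonpositive value on $G$. Thus $|y_i-t_i|\le56\eps$ on $G$.

Let $\mu$ be $\mu_0$ conditioned on $G$. Each $q(x)$ is illegal with $\mu$-probability at most $2\delta$. The support has diameter at most $2/(1-\eps)$. Since $q\ge1$ on the support, independent $y,y'\sim\mu$ satisfy
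\[
2f(x)\ge\E\norm{y-y'}\ge\frac{1-2\delta}{1+\eps}\ge0.98\qquad\text{for all }x.
\]
Move a minimizer of $f$ to the origin and scale so that $f(0)=1$. This gives (a). For a monotone norm, the minimizer can be taken in the smallest coordinate box containing the support, because projecting onto that box increases no distance to the support. This gives (c).

Finally, if $q(x)$ is legal for both $y$ and $y'$, then $|\norm{x-y}-\norm{x-y'}|\le2.1\eps\norm{x-y'}$. For any other $y'$ the difference is at most $5$. Averaging over $y'$ bounds $|\norm{x-y}-f(x)|$ by $2.1\eps f(x)+10\delta\le3\eps f(x)$, which proves (b).
\end{proof}

On the support we always have $|\norm{x-y}-f(x)|\le5$. So for any random pair $(X,y)$ with $y$ in the support, independent or not,
\begin{equation}\label{eq:typ}
\Pr(X\text{ is atypical for }y)\le\eps\quad\Longrightarrow\quad\bigl|\E\norm{X-y}-\E f(X)\bigr|\le8\eps\,\E f(X).
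\end{equation}

\subsection{Change of measure}

Let $P,Q$ be distributions on a finite set, and let $h(r)=r\log r-r+1$. Then $\KL(P\|Q)=\sum_aQ(a)h(P(a)/Q(a))$. We have $h(r)\le(r-1)\log r$ for $r\ge1$, and $h(r)\le(1-r)^2$ for $r\le1$. So if $P\le Q+\theta$ pointwise with $\theta\ge0$, then
\begin{equation}\label{eq:kl}
\KL(P\|Q)\le\sum_a\theta(a)\log\Bigl(1+\frac{\theta(a)}{Q(a)}\Bigr)+\sum_{a:\,P(a)<Q(a)}\frac{(Q(a)-P(a))^2}{Q(a)}.
\end{equation}

\begin{lem}[Transfer between product measures]\label{lem:transfer}
Let $P=\prod P_i$ and $Q=\prod Q_i$ with $P_i\le e^BQ_i$, where $B\ge1$. For every $[0,1]$-valued $g$ and every $t>0$,
\[
\E_Pg\le e^{6\KL(P\|Q)+Bt}\,\E_Qg+e^{-t}.
\]
\end{lem}
\begin{proof}
Put $\alpha=1/B$. For $0\le r\le e^B$ we have $r^{1+\alpha}-1-(1+\alpha)(r-1)\le6\alpha h(r)$. Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $\alpha(1+\alpha)r^{\alpha-1}\le6\alpha/r$. Hence $\E_{P_i}(P_i/Q_i)^\alpha\le1+6\alpha\KL(P_i\|Q_i)$. Multiplying over $i$ and applying Markov's inequality shows that $\log(P/Q)$ exceeds $6\KL(P\|Q)+Bt$ with $P$-probability at most $e^{-t}$.
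\end{proof}

\section{Algorithms}

We begin with two short arguments. The first introduces the idea of letting a query depend slightly on the secret, which we then develop for monotone norms. The last subsection treats confined $\ell_p$ queries.

\subsection{Algorithms for arbitrary norms and for free $\ell_p$ queries}

The first bound is in the spirit of \cite{BLNR15}. We give a direct proof.

\begin{thm}[Algorithm for arbitrary norms]\label{thm:all}
For every norm on $\R^n$, the secret can be recovered deterministically with $\poly(n)e^{O(\eps n)}\log2k$ free queries.
\end{thm}
\begin{proof}
We may assume $\eps\ge\min\{\eps_0,1/n\}$. By Lemma~\ref{lem:flat}, it suffices to rule out a $\delta$-flat measure for $\delta=\eps e^{-700\eps n}/(20n)$. Suppose one exists, and take $\mu$ and $f$ from Lemma~\ref{lem:normal}.

Let $W$ have density proportional to $e^{-10n\norm w}$, so that $\E\norm W=0.1$. Let $x^*$ minimize $F(x)=\E f(x+W)$. Since $f\le F\le f+0.1$, we have $1\le F(x^*)\le1.1$, and $\norm{x^*-y}\le7$ on the support. Draw $y\sim\mu$ independently of $W$, and put
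\[
X=(1-\rho)x^*+\rho y+W,\qquad\rho=10\eps.
\]
Given $y$, the density of $X$ is at most $e^{70\rho n}$ times that of $x^*+W$. So $X$ is atypical for $y$ with probability at most $2\delta e^{700\eps n}\le\eps$. By \eqref{eq:typ},
\[
\E\norm{X-y}\ge(1-8\eps)\E f(X)\ge(1-8\eps)F(x^*).
\]
On the other hand, $X-y=(1-\rho)(x^*+W-y)+\rho W$. This gives $\E\norm{X-y}\le(1-\rho)F(x^*)+0.1\rho\le(1-9\eps)F(x^*)$, a contradiction.
\end{proof}

\begin{thm}[Algorithm for free $\ell_p$ queries]\label{thm:free}
For $2\le p<\infty$, the secret can be recovered deterministically with $\poly(n)e^{O(\eps^pn)}\log2k$ free $\ell_p$ queries.
\end{thm}
\begin{proof}
It suffices to halve a known bound $R$ on the distance from a known point to $y$, since after $O(\log2nk)$ halvings we can round. Take the known point as the origin. For a large constant $A$, split the coordinates into at most $2/(A\eps^p)$ blocks of size at most $b=\lceil A\eps^pn\rceil$. For each block $I$, query an $R$-net of the sphere of radius $10R$ in $\R^I$. The net can be chosen with at most $21^b$ points. Let $y'$ be any vector with $\norm{y'}_p\le R$ that is consistent with the answers.

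Fix $I$, and write $y_I-y_I'=\Delta w$ with $\norm w_p=1$ and $0\le\Delta\le2R$. Let $v^\pm$ be net points within $R$ of $\pm10Rw$. The convex function $s\mapsto\norm{v^+-y_I'-sw}_p$ is at least $8R$ at $0$ and at most $2R$ at $10R$. So it drops by at least $0.6\Delta$ between $0$ and $\Delta$. The same holds for $v^-$ with $y$ and $y'$ exchanged. Therefore
\[
\bigl(\norm{v^+-y'}_p^p-\norm{v^+-y}_p^p\bigr)+\bigl(\norm{v^--y}_p^p-\norm{v^--y'}_p^p\bigr)\ge\Delta R^{p-1},
\]
because the coordinates outside $I$ cancel. Consistency bounds the left side by $C\eps R^p$, so $\Delta\le C\eps R$. Summing over blocks gives $\norm{y-y'}_p^p\le2C^pR^p/A\le(R/2)^p$.
\end{proof}

\subsection{Algorithm for monotone norms}

\begin{thm}[Algorithm for monotone norms]\label{thm:mono}
For every monotone norm on $\R^n$, the secret can be recovered deterministically with
\[
\poly(n)\cdot\exp\bigl(O(\eps^2n\log(1/\eps))\bigr)\cdot\log2k
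\]
free queries. The implied constants do not depend on the norm.
\end{thm}

Bounded $n$ is covered by Theorem~\ref{thm:all}, so we may assume $n^{-1/2}\le\eps\le\eps_0$. Put $L=\eps^2n\log(1/\eps)$, and note that $L\ge\frac12\log n\ge\log(1/\eps)$. Let $\delta=e^{-C_0L}$, where $C_0$ is a large constant chosen last. By Lemma~\ref{lem:flat}, it suffices to show that no $\delta$-flat measure exists on $\R^n$.

Suppose one does. Rescale the coordinates so that $\norm{\bfe_i}=1$, and take $\mu$ and $f$ from Lemma~\ref{lem:normal}. We work toward a contradiction for the rest of this subsection.

\paragraph{Rounding the secrets.}
Let $\gamma=1/200$ and $b_i=\gamma(\E_\mu|y_i|+1/n)$. Convexity and monotonicity give $\norm b\le2\gamma$. The alphabet $\Sigma_i$ consists of $0$, which has \emph{level} $0$, and the numbers $\pm b_i(1+\gamma)^{l-1}$ of absolute value at most $300\eps$, which have level $l\ge1$. Then
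\begin{equation}\label{eq:alphabet}
|\Sigma_i|\le H:=C\log(\eps n),\qquad\sum_{a\in\Sigma_i}|a|\le C\eps.
\end{equation}
Let $\omega_i$ be the distribution on $\Sigma_i$ proportional to $2^{-\text{level}}$. It gives a symbol of level $l$ mass at least $2^{-l}/3$.

For $y$ in the support of $\mu$, round $y_i$ toward zero to a symbol $\tilde y_i\in\Sigma_i$, and let $\ell_i(y)$ be its level. By Markov's inequality,
\begin{equation}\label{eq:level}
\mu\{\ell_i(y)\ge l\}\le\gamma^{-1}(1+\gamma)^{1-l}.
\end{equation}
Define a distribution $\kappa_{i,y}$ on $\Sigma_i$ as follows. If $\tilde y_i=0$, it is the point mass at $0$. Otherwise it returns $\tilde y_i$ with probability $1-\gamma$. With the remaining probability $\gamma$, it returns a uniformly random symbol of the same sign with level in $\{1,\dots,\ell_i(y)\}$.

Every symbol in the support of $\kappa_{i,y}$ lies between $0$ and $y_i$. The mean $\bar y_i$ of $\kappa_{i,y}$ satisfies $|y_i-\bar y_i|\le2\gamma|y_i|+b_i$, so
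\begin{equation}\label{eq:bias}
\norm{y-\bar y}\le14\gamma=0.07.
\end{equation}

\paragraph{Covering a new parent by old ones.}
Let $R$ be the largest integer with $2^R\le1/(500\eps)$. We take $\eps_0$ small enough that $R>50$. For a list $\mathcal Y$ of points in the support, define the score
\[
S(y;\mathcal Y)=\sum_{i=1}^n\sum_{a\in\Sigma_i}\kappa_{i,y}(a)\log\left(1+\frac{4\kappa_{i,y}(a)}{\sum_{z\in\mathcal Y}\kappa_{i,z}(a)+4^{-R}\omega_i(a)}\right).
\]
A small score means that the symbols of $y$ are already common among those of $\mathcal Y$. The random lowering of levels in $\kappa_{i,y}$ is there to make the following bound linear in $R$.

\begin{lem}[Expected score]\label{lem:score}
Let $\mu'$ be a probability measure with $\mu'\le2^{R+1}\mu$, and let $0\le N\le2^R$. If $y$ and the $N$ members of $\mathcal Y$ are independent samples from $\mu'$, then $\E S(y;\mathcal Y)\le CnR/(N+1)$.
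\end{lem}
\begin{proof}
Fix a coordinate $i$. Write $\kappa_0,\dots,\kappa_N$ for the distributions of the $N+1$ samples in this coordinate, $K$ for their sum, and $\Lambda$ for their largest level. By \eqref{eq:level} and a union bound, $\E\Lambda=O(R)$. By exchangeability, it suffices to show that
\[
\sum_{j=0}^N\sum_a\kappa_j(a)\log\left(1+\frac{4\kappa_j(a)}{K(a)-\kappa_j(a)+4^{-R}\omega_i(a)}\right)=O(\Lambda+R).
\]
A term with $0<\kappa_j(a)\le K(a)/2$ is at most $8\kappa_j(a)/K(a)$. Such terms contribute at most $8$ for each of the at most $2\Lambda+1$ symbols in use.

Every other nonzero term belongs to a sample whose rounded value is shared with no other sample, because equal rounded values give equal distributions. Consider the samples of this kind with a positive rounded value, in decreasing order of level. There are at most $\Lambda$ of them. The first contributes at most $\log(1+12\cdot4^R2^\Lambda)=O(\Lambda+R)$. For the sample in position $t+1$, each of the $t$ earlier ones puts mass at least $\gamma/\Lambda$ on every symbol of its support. These samples therefore contribute at most
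\[
\sum_{t=1}^{\Lambda}\log\Bigl(1+\frac{4\Lambda}{\gamma t}\Bigr)\le\Lambda\log\frac5\gamma+\log\frac{\Lambda^\Lambda}{\Lambda!}=O(\Lambda).
\]
Negative values are treated in the same way. An unshared zero contributes $O(R)$.
\end{proof}

\paragraph{Crossover queries.}
We will choose parents $y^1,\dots,y^J$ in the support of $\mu$, where $J=2^{R+1}-1\le1/(250\eps)$. \emph{Stage} $r\in\{0,\dots,R\}$ consists of the indices $2^r\le j<2^{r+1}$, and each of them has weight $w_j=2^r$. Let $j_0$ be the last index of stage $R-50$, and put $T=4^{R-50}=\Theta(\eps^{-2})$.

We start from a small background. Put $\beta=cT/(\eps n)$ and $W_0=H\beta$. Let $\lambda_i^0$ be the measure of total mass $W_0$ on $\Sigma_i$ that gives mass $\beta$ to each nonzero symbol and the rest, which is at least $\beta$, to $0$. By \eqref{eq:alphabet}, we can fix $c$ so that
\begin{equation}\label{eq:background}
W_0\le T,\qquad\beta\sum_i\sum_{a\in\Sigma_i}|a|\le T/200.
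\end{equation}
Define
\[
\lambda_i^j=\lambda_i^{j-1}+w_j\kappa_{i,y^j},\qquad W_j=W_{j-1}+w_j,\qquad\rho_j=w_j/W_j.
\]
Then $W_{j_0}\ge T$ and $w_j^2/4\le W_j\le2\cdot4^R$. In a stage $r>R-50$ we have $W_j\le2\cdot4^r$, so the $\rho_j$ of that stage sum to at least $1/2$. Hence
\begin{equation}\label{eq:rates}
\sum_{j_0<j\le J}\rho_j\ge25.
\end{equation}

For $j_0\le m\le J$ and $0\le j\le m$, let $X^{j,m}$ be a random vector with independent coordinates. Its $i$th coordinate is drawn from $\lambda_i^j/W_j$ with probability $W_j/W_m$, and is $0$ otherwise. Put $Z^m=X^{m,m}$. Thus each coordinate of $Z^m$ comes from the background or from one of the first $m$ parents, in proportion to their weights. The vector $X^{j,m}$ is obtained by erasing what came from parents after the $j$th.

From now on, $y'\sim\mu$ is independent of everything else. Define
\[
g_y(x)=\tfrac12\mathbf 1[2x\text{ is atypical for }y]+\tfrac12\Pr_{y'}\bigl(\tfrac34y'-\tfrac12x\text{ is atypical for }y\bigr).
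\]
By Lemma~\ref{lem:normal}(b), $\E_{y\sim\mu}g_y(x)\le2\delta$ for every $x$. Call a random vector $X$ \emph{safe} for $y$ if $\E g_y(X)\le\eps/2$. In that case \eqref{eq:typ} applies to both $2X$ and $\frac34y'-\frac12X$.

\begin{lem}[Choice of parents]\label{lem:parents}
The parents can be chosen so that, for every $j\ge1$, all the vectors $X^{j-1,m}$ and $X^{j,m}$ defined above are safe for $y^j$.
\end{lem}
\begin{proof}
The difficulty is that $X^{j,m}$ depends on $y^j$. We compare it with a vector that does not. Write
\[
\pi_i=\lambda_i^{j-1}/W_{j-1},\quad P_i=(1-\rho_j)\pi_i+\rho_j\kappa_{i,y^j},\quad Q_i=(1-\zeta)\pi_i+\zeta\omega_i,\quad\zeta=\rho_j^2/2.
\]
Note that $P_i=\lambda_i^j/W_j$. Let $\widetilde X^{j,m}$ be defined like $X^{j,m}$, with $Q_i$ in place of $P_i$. Its law depends only on $y^1,\dots,y^{j-1}$.

Let $\mathcal Y_r$ be the list of parents in stage $r$, with $\mathcal Y_{-1}$ empty. We first choose parents such that, for every $j$ in stage $r$ and every relevant $m$,
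\begin{equation}\label{eq:choice}
S(y^j;\mathcal Y_{r-1})\le CnR/2^r,\qquad\E g_{y^j}(X^{j-1,m})\le\sqrt\delta,\qquad\E g_{y^j}(\widetilde X^{j,m})\le\sqrt\delta.
\end{equation}
We maintain a probability measure $\mu_r\le2^{r+1}\mu$ supported on points that satisfy the first inequality. To get $\mu_0$, condition $\mu$ on $S(\cdot\,;\mathcal Y_{-1})$ being at most twice its mean, and use Lemma~\ref{lem:score} with $N=0$.

Given $\mu_r$, draw the parents of stage $r$ independently from it. Each of the other inequalities in \eqref{eq:choice} concerns a law determined by earlier parents. By Markov's inequality, it fails with probability at most $2^{R+2}\sqrt\delta$. There are at most $2J^2$ of these inequalities, so all of them hold with probability greater than $1/2$. By Lemma~\ref{lem:score}, with probability at least $1/2$ we also have $\E_{y\sim\mu_r}S(y;\mathcal Y_r)\le CnR/2^r$. Fix an outcome with both properties. Obtain $\mu_{r+1}$ by conditioning $\mu_r$ on $S(\cdot\,;\mathcal Y_r)$ being at most twice its mean. The constant $C$ comes directly from Lemma~\ref{lem:score} at each stage, so it does not grow. This establishes \eqref{eq:choice}, and in particular $X^{j-1,m}$ is safe for $y^j$.

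It remains to pass from $\widetilde X^{j,m}$ to $X^{j,m}$. We have $P_i\le Q_i+\rho_j\kappa_{i,y^j}$ and $Q_i-P_i\le\rho_j\pi_i+\zeta\omega_i$. So the second sum in \eqref{eq:kl} is at most $4\rho_j^2+2\zeta=5\rho_j^2$. For the first sum,
\[
\frac{Q_i}{\rho_j}\ge\frac{\lambda_i^{j-1}}{2w_j}+\frac{\rho_j}2\omega_i\ge\frac14\Bigl(\sum_{z\in\mathcal Y_{r-1}}\kappa_{i,z}+4^{-R}\omega_i\Bigr).
\]
Therefore $\sum_i\KL(P_i\|Q_i)\le5n\rho_j^2+\rho_jS(y^j;\mathcal Y_{r-1})$. By convexity of divergence,
\[
\KL(X^{j,m}\|\widetilde X^{j,m})\le\frac{W_j}{W_m}\sum_i\KL(P_i\|Q_i)\le\frac{20n+2^rS(y^j;\mathcal Y_{r-1})}{W_m}\le\frac{CnR}T=O(L).
\]
In each coordinate, the background gives every symbol probability at least $\beta/(2W_m)$ under $\widetilde X^{j,m}$. Its probability under $X^{j,m}$ is larger by at most $w_j/W_m$. The ratio is thus at most $1+2w_j/\beta=O(\eps^2n)$. Since $\eps^2n\ge1$, Lemma~\ref{lem:transfer} applies with $B=O(\eps^2n)$ and $t=\log(4/\eps)$. It gives
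\[
\E g_{y^j}(X^{j,m})\le e^{O(L)}\sqrt\delta+\eps/4\le\eps/2
\]
when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Fix parents as in Lemma~\ref{lem:parents}. All expectations below are over the crossover vectors and $y'$.

\paragraph{Monotonicity keeps the crossover short.}
Fix $m\ge j_0$ and $1\le j\le m$. We can couple $X^{j-1,m}$ and $X^{j,m}$ so that each coordinate either stays the same or changes from $0$ to a symbol $a$ between $0$ and $y_i^j$. For such a symbol, $|2a-y_i^j|\le|y_i^j|$. By monotonicity,
\[
\norm{2X^{j,m}-y^j}\le\norm{2X^{j-1,m}-y^j}.
\]
Applying \eqref{eq:typ} to both sides gives $\E f(2X^{j,m})\le e^{17\eps}\,\E f(2X^{j-1,m})$. By \eqref{eq:background}, $\E f(2X^{0,m})\le1+2\E\norm{X^{0,m}}\le1.01$. So $\E f(2Z^m)\le1.01e^{17\eps J}\le1.1$. By the definition of $f$, this says that
\begin{equation}\label{eq:short}
\E\norm{Z^m-y'/2}\le0.55\qquad\text{for all }j_0\le m\le J.
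\end{equation}

\paragraph{Convexity makes it long.}
For $j\ge j_0$, put
\[
U^j=\tfrac34y'-\tfrac12Z^j=\tfrac12y'+\tfrac12\bigl(\tfrac12y'-Z^j\bigr),\qquad G_j=\E f(U^j).
\]
Since $1\le f(x)\le1+\norm x$ and $\E\norm{y'}=1$, inequality \eqref{eq:short} gives $1\le G_j\le2$.

Now let $j>j_0$, and write $y=y^j$, $\rho=\rho_j$ and $u=U^{j-1}-y$. We obtain $Z^j$ from $Z^{j-1}$ by redrawing each coordinate from $\kappa_{i,y}$ with probability $\rho$. Hence
\begin{align*}
\E[U^j-y\mid Z^{j-1},y']&=u-\tfrac\rho2(\bar y-Z^{j-1})\\
&=\bigl(1+\tfrac\rho2\bigr)u-\tfrac{3\rho}4\bigl(\tfrac12y'-Z^{j-1}\bigr)+\tfrac\rho2(y-\bar y).
\end{align*}
Both $Z^{j-1}$ and $Z^j$ are safe for $y$. In particular, $\E\norm u\ge1-8\eps\ge0.995$. Jensen's inequality, \eqref{eq:short} and \eqref{eq:bias} now give
\[
\E\norm{U^j-y}\ge\E\norm u+\tfrac\rho2(0.995-0.825-0.07)=\E\norm{U^{j-1}-y}+0.05\rho.
\]
By \eqref{eq:typ}, $G_j\ge G_{j-1}+0.05\rho_j-32\eps$. Summing over $j$ and using \eqref{eq:rates},
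\[
G_J-G_{j_0}\ge1.25-32\eps J>1.
\]
This contradicts $1\le G_j\le2$.
\end{proof}

\subsection{Efficient algorithm for confined $\ell_p$ queries}

We now return to the game of \cite{FWY19}. As in \cite{DN03}, we decode by linear programming.

\begin{thm}[Algorithm for confined $\ell_p$ queries]\label{thm:lp}
Let $L=\eps^2n\log\min\{2k,1/\eps\}$ if $1\le p<2$, and $L=\eps^2n$ if $2\le p<\infty$. There is a randomized algorithm that recovers the secret with $\poly(n)e^{O(L)}\log2k$ confined $\ell_p$ queries, in time polynomial in this bound.
\end{thm}
\begin{proof}
Write $\norm\cdot=\norm\cdot_p$, and assume $\eps\ge\min\{\eps_0,1/n\}$. We choose a small constant $\gamma\le1/6$, then a large constant $A$, and then $\eps_0$. Put $\rho=A\eps$.

The algorithm keeps the point $x\in V_k$ that has received the smallest answer $q$ so far, and stops when $q=0$. Put $z=y-x$ and $R=2q$, so that $R/3\le\norm z\le R$. We describe a round that, with probability at least $1/2$, produces at most two candidates, one of which is within $0.9^{1/p}\norm z$ of $y$. Querying the candidates then reduces $q$ by a constant factor. Nonzero answers are at least $1/2$, so $O(\log2nk)$ rounds suffice with probability $2/3$.

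\paragraph{Moves.}
Let $t$ be the largest power of two that is at most $\max\{1,\gamma Rn^{-1/p}\}$, and let $\sigma=\min\{1,R^p/(nt^p)\}$. Then $t\le\min\{k,R\}$ and
\begin{equation}\label{eq:scale}
(\gamma/2)^pR^p\le\sigma nt^p\le R^p.
\end{equation}
Also, an integer vector with all entries less than $t$ in absolute value has norm at most $\gamma R$.

A \emph{move of level $l\ge0$} is a pair $(i,a)$ with $a=\pm2^lt$, $|a|\le R$ and $|x_i+a|\le k$. There are $O(n\log2n)$ moves. Put $u_{i,a}=|z_i-a|^p-|z_i|^p$. If the nonzero entries of $v$ are moves, then
\[
\norm{x+v-y}^p-\norm z^p=u(v):=\sum_{i:\,v_i\ne0}u_{i,v_i}.
\]
Call $v$ \emph{short} if $\norm v^p\le200R^p$. For short $v$, the query $x+v$ reveals $u(v)$ to within $\eta=C\eps R^p$, where $C$ depends only on $p$.

\paragraph{Estimating the effects of moves.}
Let $\Lambda=\lceil\log_2\min\{4k,\eps^{-2}\}\rceil$ if $p<2$, and $\Lambda=1$ if $p\ge2$. Let $\nu$ be the product distribution in which coordinate $i$ takes each available move of level $l$ with probability
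\[
\nu_l=\frac{\sigma2^{-pl}}{16}\cdot\begin{cases}1/\Lambda&l<\Lambda,\\2^{-l}&l\ge\Lambda,\end{cases}
\]
and is zero otherwise. Each coordinate is nonzero with probability at most $1/4$, and $\E_\nu\norm v^p\le R^p/4$.

Put $\delta=e^{-C_2(1+L)}$ for a large constant $C_2$. Query all single moves, and all short vectors among $\poly(n)\delta^{-2}$ samples from $\nu$. By linear programming, find $\hat u$ such that $\hat u(v)$ is within $\eta$ of every estimate obtained. The true $u$ is feasible. The error $\xi=\hat u-u$ satisfies $|\xi(v)|\le2\eta$ for every queried $v$.

We use the net theorem \cite{BEHW89}: for a family of VC dimension $D$, a sample of size $O(\delta^{-1}D\log(1/\delta))$ meets every member of measure greater than $\delta$, with probability at least $1/2$. As $\xi$ varies, the sets $\{v\text{ short}:|\xi(v)|>2\eta\}$ have VC dimension $O(n\log2n)$, since $\xi(v)$ is linear in the indicators of the moves. So with probability at least $1/2$,
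\begin{equation}\label{eq:net}
\nu\{v\text{ short}:|\xi(v)|>2\eta\}\le\delta.
\end{equation}
Assume this from now on. Call an array $\theta_{i,a}\ge0$ on the moves \emph{admissible} if
\[
\max_i\sum_a\theta_{i,a}\le\frac14,\qquad\sum_{i,a}\theta_{i,a}|a|^p\le R^p,\qquad\cost(\theta):=\sum_{i,a}\theta_{i,a}\log\Bigl(1+\frac{\theta_{i,a}}{\nu_{i,a}}\Bigr)\le C_1L.
\]
Here $\nu_{i,a}$ is the probability of the move under $\nu$. The constant $C_1$ is chosen large in terms of $\gamma$ and $A$, and $C_2$ is chosen after it. We claim that
\begin{equation}\label{eq:adm}
\Bigl|\sum_{i,a}\theta_{i,a}\xi_{i,a}\Bigr|\le20\eta\qquad\text{for every admissible }\theta.
\end{equation}

Let $P$ be the product distribution with move probabilities $\nu_{i,a}+\theta_{i,a}$. By Cauchy--Schwarz and $\log(1+s)\ge s/(1+s)$, the quantity $(\sum_a\theta_{i,a})^2$ is at most half the cost of coordinate $i$. So \eqref{eq:kl} gives $\KL(P\|\nu)\le2\cost(\theta)$. By data processing, the set in \eqref{eq:net} has $P$-probability at most $(2C_1L+1)/\log(1/\delta)\le0.01$. By Markov's inequality, $v\sim P$ is short with probability at least $0.99$. Hence $P(|\xi(v)|\le2\eta)\ge0.98$.

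For independent $v,v'\sim P$, the variable $Y=\xi(v)-\xi(v')$ is a sum of independent symmetric terms bounded by $4\eta$. If its variance $s^2$ were at least $64\eta^2$, then $\E Y^4\le3s^4+16\eta^2s^2\le3.25s^4$. The Paley--Zygmund inequality would give $\Pr(|Y|>4\eta)>0.17$, whereas this probability is at most $0.04$. So $\xi(v)$ has variance at most $32\eta^2$, and Chebyshev's inequality gives $|\E_P\xi(v)|\le10\eta$. Subtracting the same bound for $\theta=0$ proves \eqref{eq:adm}.

\paragraph{The first candidate.}
Let $K$ be the largest power of two that is at most $1/(8\rho)$. A move is \emph{eligible} if $p<2$, or if $p\ge2$ and $|a|\ge Kt$. Let $v$ consist of eligible moves, with $\norm v^p\le2R^p$. We check that the array $\theta$ equal to $\rho$ on the moves of $v$, and zero elsewhere, is admissible. Only the cost needs an argument.

If $v$ has $s_l$ moves of level $l$, then $\sum_ls_l2^{pl}\le C\sigma n$ by \eqref{eq:scale}. The levels below $\Lambda$ cost at most $\sum_{l<\Lambda}s_l\rho^2/\nu_l\le C\rho^2n\Lambda$. Using $\sigma\log(1+s/\sigma)\le\log(1+s)$, a level $l\ge\Lambda$ costs at most $C\rho n(l+1)2^{-pl}$. If $p<2$, such a level has $2^l\ge\eps^{-2}$, because all levels have $2^l\le2k$. If $p\ge2$, it has $2^l\ge K$. In both cases these levels cost $O(\eps^2n)$ in total.

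So \eqref{eq:adm} gives $|\xi(v)|\le20\eta/\rho\le\gamma^pR^p$ when $A$ is large.

Round the weights $|a|^p$ down to multiples of $R^p/n$ and run the knapsack dynamic program with capacity $R^p$. This finds a vector $\hat v$ of eligible moves with $\norm{\hat v}^p\le2R^p$, such that $\hat u(\hat v)\le\hat u(v)$ for every vector $v$ of eligible moves with $\norm v\le R$. Compare $\hat v$ with the vector obtained by rounding each $z_i$ toward zero to an eligible move or to $0$. Writing $t'=t$ for $p<2$ and $t'=Kt$ for $p\ge2$, we get
\[
\norm{z-\hat v}^p\le\norm z^p-\frac12\sum_{|z_i|\ge t'}|z_i|^p+2\gamma^pR^p.
\]
For small $\gamma$, this is at most $0.9\norm z^p$ whenever the sum is at least $\norm z^p/2$. That always holds for $p<2$. Our first candidate is $x+\hat v$.

\paragraph{The second candidate.}
It remains to treat $p\ge2$ when the coordinates with $|z_i|\ge Kt$ carry less than half of $\norm z^p$. Let $\bar z$ be $z$ with each entry clipped to $[-Kt,Kt]$. Then $\norm{z-\bar z}\le2^{-1/p}\norm z$.

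For each $i$, fix a move $(i,a_i)$ of level $0$, which exists because $t\le k$. Put $\phi_i(s)=|s-a_i|^p-|s|^p$. The derivative of $|s|^p$ increases by at least $c\Delta^{p-1}$ over any interval of length $\Delta$. So $\phi_i$ is monotone, and $|\phi_i(s)-\phi_i(s')|\ge ct|s-s'|^{p-1}$.

By binary search, find the integer $\hat z_i$ with $|\hat z_i|\le Kt$ and $|x_i+\hat z_i|\le k$ that minimizes $|\phi_i(\hat z_i)-\hat u_{i,a_i}|$. Since $\phi_i$ is monotone and $\phi_i(z_i)=u_{i,a_i}$, we have $|\phi_i(\hat z_i)-\phi_i(\bar z_i)|\le2|\xi_{i,a_i}|$. Thus $d_i=|\hat z_i-\bar z_i|/t$ satisfies
\[
d_i\le2K,\qquad|\xi_{i,a_i}|\ge ct^pd_i^{p-1}.
\]
We claim that $\sum_{d_i\ge1}d_i^p\le\gamma^p\sigma n$. If not, choose a minimal set $I$ of coordinates with $d_i\ge1$ such that $D=\sum_Id_i^p>\gamma^p\sigma n$. Then $|I|\le\sigma n+1$. For $i\in I$ put
\[
\theta_{i,a_i}=\rho d_i\sqrt{\gamma^p\sigma n/D}\le1/4.
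\]
We have $\sum_I\theta_{i,a_i}t^p\le|I|t^p/4\le R^p$. Since $d_i^2\le d_i^p$ on $I$, the cost is at most $\sum_I\theta_{i,a_i}^2/\nu_0\le16\rho^2n$. So $\theta$ is admissible, and so are its restrictions to the coordinates with positive and with negative error. By \eqref{eq:adm} and \eqref{eq:scale},
\[
40\eta\ge\sum_I\theta_{i,a_i}|\xi_{i,a_i}|\ge c\rho\gamma^p\sigma nt^p\ge cA\gamma^{2p}\eps R^p.
\]
This is false for large $A$, which proves the claim.

It follows that $\norm{\hat z-\bar z}^p\le2\gamma^pR^p$. So $\norm{z-\hat z}\le(2^{-1/p}+6\gamma)\norm z\le0.9^{1/p}\norm z$ for small $\gamma$. Our second candidate is $x+\hat z$.

Every step takes time polynomial in the number of queries, and the slack in the constants permits polynomially many bits of precision.
\end{proof}

\section{Lower Bounds}

By Lemma~\ref{lem:flat}, each lower bound amounts to constructing a flat measure on $V_k$.

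\begin{thm}[Lower bound for $\ell_p$]\label{thm:lb-lp}
Every algorithm for the noisy $\ell_p$ game makes $\Omega(\eps e^{cL})$ queries, where
\begin{enumerate}
\item[(a)] $L=\eps^2n\log\min\{2k,1/\eps\}$ for $1\le p<2$, even with free queries;
\item[(b)] $L=\eps^pn$ for $2\le p<\infty$ with free queries;
\item[(c)] $L=\eps^2n$ for $2\le p<\infty$ with confined queries.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\norm\cdot=\norm\cdot_p$. For (a), let $\Lambda$ be the largest integer with $2^{\Lambda-1}\le\min\{k,\eps^{-(2-p)/p}\}$. Then $\Lambda=\Theta(\log\min\{2k,1/\eps\})$. Draw the coordinates of $y$ independently. For $0\le l<\Lambda$, each of the values $\pm2^l$ has probability $2^{-pl}/8$, and the remaining probability goes to $0$. Every point has mass at most $(3/4)^n$.

The mean of $\norm y^p$ is $M_0=n\Lambda/4$, and its variance is at most $2^{p(\Lambda-1)}M_0\le M_0/\eps$. We may assume $\eps M_0\ge200$, since otherwise the bound is trivial. By Chebyshev's inequality and pigeonhole, there is $T\ge0.9M_0$ such that the event
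\[
\mathcal E=\{T\le\norm y^p\le T+\eps M_0/30\}
\]
has probability at least $c\eps$.

Fix $x\in\R^n$ and put $M=\norm x^p+M_0$. Let $\psi_i=|x_i-y_i|^p-|x_i|^p-|y_i|^p$. By the mean value theorem,
\[
|\psi_i|\le C\min\{|x_i|,|y_i|\}\max\{|x_i|,|y_i|\}^{p-1}.
\]
Since $p<2$, a geometric series gives
\[
\E\psi_i^2\le C|x_i|^p\sum_{l<\Lambda}\left(\frac{\min\{|x_i|,2^l\}}{\max\{|x_i|,2^l\}}\right)^{2-p}\le C|x_i|^p.
\]
The point is that this bound does not grow with $\Lambda$, while $M_0$ does.

If $|x_i|\ge C_12^\Lambda/\eps$ for a large constant $C_1$, then $|\psi_i-\E\psi_i|\le\eps|x_i|^p/30$ always. For the other coordinates, $|\psi_i|\le C2^{p\Lambda}\eps^{1-p}\le C/\eps$. By Bernstein's inequality, their sum is within $\eps M/30$ of its mean except with probability $2e^{-c\eps^2M}\le2e^{-cL}$. Outside this exceptional event, and on $\mathcal E$, the quantity $\norm{x-y}^p$ is within $\eps M/10$ of
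\[
A(x)=\E\norm{x-y}^p+T-M_0.
\]
By symmetry and convexity, $\E\norm{x-y}^p\ge\max\{\norm x^p,M_0\}$, so $A(x)\ge0.4M$. Hence $A(x)^{1/p}$ is a legal answer. Since $L=O(n)$, the law of $y$ conditioned on $\mathcal E$ is $O(\eps^{-1}e^{-cL})$-flat.

For (b) and (c), let $y$ be uniform on $\{\pm k\}^n$, and rescale so that $k=1$. Then
\[
M:=\E\norm{x-y}^p\ge c\sum_i(1+|x_i|)^p\ge cn,
\]
and the $i$th term of $\norm{x-y}^p$ differs from its mean by at most $\beta_i=p(1+|x_i|)^{p-1}$. The coordinates with $1+|x_i|\ge C_1/\eps$ contribute at most $\eps M/4$ to the deviation in total. Over the others, $\sum\beta_i^2\le C\eps^{2-p}M$. For confined queries $|x_i|\le1$, so $\sum\beta_i^2\le CM$. By Hoeffding's inequality, $M^{1/p}$ is legal except with probability $2e^{-cL}$ in both cases. Part (c) is the rescaled argument of \cite{FWY19}.
\end{proof}

\subsection{Lower bound for arbitrary norms}

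Finally, we construct a norm for which Theorem~\ref{thm:all} is tight. It is a random convex hull in the style of Gluskin \cite{Glu81}. Its unit ball is generated by the possible secrets and a small Euclidean ball, and the triangle inequality turns out to be nearly an equality for every query and almost every secret.

\begin{thm}[Lower bound for arbitrary norms]\label{thm:lb-all}
For all $n$ and $\eps\le\eps_0$, there is a norm on $\R^n$ for which every algorithm makes $\Omega(\eps e^{c\eps n})$ free queries, even if the secret is known to lie in $\{\pm1\}^n$.
\end{thm}
\begin{proof}
Put $r^2=4/\eps$, $s=\lceil5r^2\rceil+2$ and $N=\lfloor e^{c\eps n}\rfloor$. We may assume $N\ge C/\eps$ for a large $C$, since otherwise the bound is trivial.

If $s\log(N/s)\le c'n$ for a suitable absolute constant $c'$, then a random sign matrix has the restricted isometry property \cite[Theorem 5.2]{BDDW08}. So for small $c$ there are $v_1,\dots,v_N\in\{\pm n^{-1/2}\}^n$ such that
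\[
0.99\norm a_2^2\le\Bigl\lVert\sum_ja_jv_j\Bigr\rVert_2^2\le1.01\norm a_2^2\qquad\text{for all $s$-sparse }a\in\R^N.
\]
We use three standard consequences.
\begin{itemize}
\item Distinct $v_j,v_l$ satisfy $|\ip{v_j,v_l}|\le0.01$.
\item For any $g$ and any set $S$ of at most $s$ indices, $\sum_{j\in S}\ip{g,v_j}^2\le1.01\norm g_2^2$.
\item The projection of $v_j$ onto the span of at most $s-1$ of the other vectors has length at most $0.02$.
\end{itemize}
Define
\[
K=\{\phi\in\R^n:\norm\phi_2\le r,\ |\ip{\phi,v_j}|\le1\text{ for all }j\},\qquad\norm x=\max_{\phi\in K}\ip{\phi,x}.
\]
We show that for every $x$, the answer $\norm x+1$ is legal for all but $O(1/\eps)$ of the secrets $v_j$. The uniform measure on the vectors $\sqrt n\,v_j\in\{\pm1\}^n$ is then $O(1/(\eps N))$-flat, which proves the theorem.

Choose $\phi\in K$ with $\ip{\phi,x}=\norm x$, and let $S=\{j:|\ip{\phi,v_j}|\ge1/2\}$. By the second consequence, $|S|\le s-2$. Let $F$ be the span of $\phi$, $x$ and $\{v_j:j\in S\}$. It is obtained from the span of $\{v_j:j\in S\}$ by adding at most two orthonormal vectors orthogonal to that span. Each of these has inner product at least $0.04$ in absolute value with only $O(1)$ of the $v_j$. So for all but $s+O(1)$ indices $j$, we have $j\notin S$ and the projection of $v_j$ onto $F$ has length at most $0.1$.

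Fix such a $j$, and let $w$ be the component of $v_j$ orthogonal to $F$. Put
\[
\phi'=\phi-\tau w,\qquad\tau=\frac{1+\ip{\phi,v_j}}{\norm w_2^2}\in[0,2].
\]
Then $\ip{\phi',x}=\norm x$ and $\ip{\phi',v_j}=-1$. For $l\in S$ we have $\ip{\phi',v_l}=\ip{\phi,v_l}$. For $l\notin S\cup\{j\}$ we have $|\ip{w,v_l}|\le0.11$, so $|\ip{\phi',v_l}|\le0.72$. Finally, $w$ is orthogonal to $\phi$, so $\norm{\phi'}_2^2\le r^2+4=(1+\eps)r^2$. Thus $\phi'/(1+\eps)\in K$, and
\[
\frac{\norm x+1}{1+\eps}\le\norm{x-v_j}\le\norm x+1.
\]
So $\norm x+1$ is a legal answer for $v_j$.
\end{proof}

\end{document}
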